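\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tp}{\mathsf{T}}
\newcommand{\dP}{\mathsf{p}}
\newcommand{\dQ}{\mathsf{q}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Variable-length codes for Gaussian channels with memory and feedback: super-exponential reliability and a square-root law under a hard power constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a hard limit on the transmitted energy, feedback codes for the white Gaussian channel have error probabilities that decay only exponentially. We study variable-length feedback codes over stationary Gaussian noise with memory, a unifilar channel whose state may be infinite-dimensional. Every completed transmission must have average power at most $P$.
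For every noise spectral density with an integrable logarithm, we determine the least expected length up to a factor $1+o(1)$, as the number of messages grows and the error probability vanishes at any relative speed.
The answer shows that memory can change the order of decay. Suppose that the spectrum is continuous and has finitely many zeros, the deepest of order $2r$. Then, at each positive rate below capacity, the best error probability at expected length $n$ is $\exp(-(E_r+o(1))n^{2r+1})$, and we identify $E_r$. At such rates the decay is exponential exactly when the spectrum is bounded away from zero, and it is never doubly exponential.
For rational spectra without zeros we also find the second-order term of the expected length at these rates. It has order $\sqrt n$, and its constant solves a newsvendor problem.
\end{abstract}

\section{Introduction}

Feedback has a large effect on the error probability of memoryless channels. On the white Gaussian channel, the scheme of Schalkwijk and Kailath~\cite{SK} makes it doubly exponentially small, and the optimum is a tower of exponentials~\cite{GN}. These gains rely on rare inputs of enormous energy. If the energy of every transmission is bounded, the decay is only exponential~\cite{Pi,Wy,SWWZ}. Variable-length coding then improves the exponent. Schalkwijk and Barron~\cite{SB} followed a data stage by a confirmation stage. Burnashev~\cite{Bu} proved that the reliability function of a discrete memoryless channel (DMC) is $C_1(1-R/C)$, and Yamamoto and Itoh~\cite{YI} attained it with two stages. A constraint on the expected cost was added in~\cite{NG}. For DMCs with finite $C_1$, the corrections to the first-order length are at most logarithmic~\cite{Bu,PPV,Ya}.

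Less is known in the presence of memory. Burnashev's line was extended in~\cite{CYT} to finite-state channels whose state is seen at both ends. Anastasopoulos and Wu~\cite{AW1,AW2} turned to finite unifilar channels, whose state only the transmitter knows. They attach a hypothetical state to every message, bound the exponent through a control problem for a pair of such states, and conjecture that a two-stage scheme meets the bound. Further upper bounds appear in~\cite{HAP}. Stationary Gaussian noise also gives a unifilar channel, but its state is a real vector, in general of infinite dimension. Its feedback capacity is known~\cite{CP,Ki10}. For rational spectra, capacity is attained with doubly exponential error under an expected power constraint~\cite{FS}. We know of no published determination of its variable-length reliability under a hard constraint.

This paper solves that problem for every noise spectral density $S$ with an integrable logarithm. The constraint is $\sum_{t\le T}X_t^2\le PT$ almost surely, where $T$ is the decoding time. Theorem~\ref{th:length} gives the least expected length to first order, as the message set grows and the error probability vanishes. Theorem~\ref{th:decay} derives the decay laws at positive rates below capacity. If $S$ is bounded away from zero, the reliability function is a finite concave curve. If $S$ is continuous with finitely many zeros, the deepest of order $2r$, the correct scale is $n^{2r+1}$, and we find the exact constant on that scale. Theorem~\ref{th:second} treats rational spectra without zeros and shows that a term of order $\sqrt n$ survives variable-length coding.

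The obstacle in passing from~\cite{AW1,AW2} to this setting is that an unbounded state could store a large difference between two messages, to be spent later on confirmation. We show that it cannot. When the true message first becomes plausible, it has a \emph{twin} with the same statistics, and the states of both are negligible. The control problem for the pair then reduces to an eigenvalue problem. Splitting time at a posterior threshold comes from~\cite{Bu,BNRT}, and tracking a pair of states comes from~\cite{AW1,AW2}. We also use a change of measure in the manner of~\cite{TW}, Talagrand's transport inequality~\cite{Ta}, and Kim's optimality conditions~\cite{Ki10}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:scheme} gives the codes. The results are stated in Section~\ref{sec:analysis} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} lists what remains open. Proofs are in the appendices.

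\section{Channel model and preliminaries}
\label{sec:model}

Write $\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)d\theta$. A sequence $(a_j)$ is identified with the function $\sum_ja_je^{ij\theta}$, and $\Tp_n(a)=(a_{i-j})_{i,j\le n}$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

The channel is $Y_t=X_t+Z_t$, $t\ge1$. The noise is centered, stationary and Gaussian, with a spectral density $S$ such that $\av{|\ln S|}<\infty$. This assumption holds throughout. Put $\sigma^2=\av S$ and $S_0=\operatorname{ess\,inf}S$. The Wold representation is $Z=h*U^\circ$, with $U^\circ$ standard white noise, $h$ causal, $|h|^2=S$ and $h_0>0$.

The message $W$ is uniform on $\{1,\dots,M\}$, and $X_t=e_t(W,Y^{t-1},V)$. Here $V$ is common randomness, and $W,V,Z$ are independent. The receiver declares $\hat W$ at a stopping time $T$ of $(V,Y^t)_{t\ge0}$, after which the input is zero. We require
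\begin{equation}\label{eq:power}
\sum_{t=1}^TX_t^2\le PT\qquad\text{almost surely}.
\end{equation}
Let $\ell^*(M,\epsilon)$ be the infimum of $\EE[T]$ over codes with $\PP(\hat W\ne W)\le\epsilon$. We write $K=\ln M$ and $L=\ln(1/\epsilon)$. Our codes do not use $V$. In the converses all densities and posteriors are conditioned on $V$, which we suppress.

Let $\Sigma_n=\Tp_n(S)=H_nH_n^\top$ be the Cholesky factorization. The $H_n$ are corners of one lower triangular matrix $H$, whose rows have norm $\sigma$ and whose diagonal entries are at least $h_0$. Then $Z=HU$ with $U$ standard white noise, and
\[
\tilde Y=H^{-1}Y=s+U,\qquad X=Hs .
\]
The state after $k$ steps is the noise prediction $\hat Z^{(k)}_t=\EE[Z_t|Z_1^k]$, $t>k$. It is a deterministic function of the previous state, $X_k$ and $Y_k$, so the channel is unifilar. For $n=k+m$ write
\[
H_n=\begin{pmatrix}H_k&0\\B&A\end{pmatrix}.
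\]
The next $m$ predictions form the vector $BU^k$, and $AA^\top$ is their error covariance. Its least eigenvalue is
\begin{equation}\label{eq:mu}
\mu(k,m)=\min_{\|v\|=1}\|Av\|^2=\min_{v\in\RR^n}\frac{v^\top\Sigma_nv}{\sum_{t>k}v_t^2}.
\end{equation}
The last form is the variational formula for a Schur complement. It shows that $\mu$ is nonincreasing in both arguments and lies in $[S_0,\sigma^2]$. By Szeg\H{o}'s limit theorem, $\mu(0,m)\to S_0$.

In whitened coordinates, the $k$-block feedback capacity of Cover and Pombra~\cite{CP} is
\begin{equation}\label{eq:CP}
C_k(p)=\max\frac1{2k}\ln\det\big(\Xi+(I+F)(I+F)^\top\big).
\end{equation}
The maximum is over $\Xi\succeq0$ and strictly lower triangular $F$ with $\operatorname{tr}H_k(\Xi+FF^\top)H_k^\top\le kp$. Kim~\cite{Ki10} proved that $C_k(p)$ converges to
\begin{equation}\label{eq:kim}
C(p)=\sup\Big\{\tfrac12\av{\ln(f+|1+b|^2)}:\ \av{S(f+|b|^2)}\le p\Big\},
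\end{equation}
where $f\ge0$ is even and $b$ is a real, strictly causal polynomial. By uniform approximation, $b$ may have any summable coefficients. The function $C$ is concave, increasing and unbounded. It satisfies $C(0+)=0$, because feedback at most doubles capacity~\cite{CP}.

Let $\Gamma=C^{-1}$, and let $\Psi(k,\cE)=kC(\cE/k)$ with $\Psi(0,\cE)=0$. Then $\Psi$ is superadditive and nondecreasing in each argument. For each fixed $c$,
\begin{equation}\label{eq:unif}
kC_k(\cE/k)\le\Psi(k,\cE)+o(n)\quad\text{uniformly in }k\le n,\ \cE\le cn .
\end{equation}
For $k\ge\eta n$, this holds because the monotone functions $C_k$ converge locally uniformly. For $k<\eta n$, use $C_k(p)\le\ln((\sqrt p+\sigma)/h_0)$ and let $\eta\to0$.

The next fact is needed only for the second-order result. \emph{If $S$ is rational and $S_0>0$, then for each $p>0$ the supremum in~\eqref{eq:kim} is attained by $f=0$ and a stable, rational, strictly causal $b$.} For nonconstant $S$ this is due to Fay and Sabag~\cite[Sec.~II-C, Theorem~1 and Lemma~5]{FS}. For constant $S$, take $1+b=(1-e^{R+i\theta})/(1-e^{-R+i\theta})$ with $R=C(p)$.

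We also use three standard facts.
\begin{itemize}
\item[(F1)] For bounded rational $u$ and $v$, the rank of $\Tp_k(u)\Tp_k(v)-\Tp_k(uv)$ is bounded in terms of their degrees.
\item[(F2)] For positive $w$, $\ln\det\Tp_k(w)\ge k\av{\ln w}$.
\item[(F3)] A random code with $M$ words errs with probability at most $\PP(\imath\le x)+Me^{-x}$, where $\imath$ is the information density. For jointly Gaussian vectors with canonical correlations $r_i$, the variable $\imath-\EE\imath$ has the law of $\frac12\sum_ir_i(G_i^2-G_i'^2)$, with independent standard normal $G_i,G_i'$.
\end{itemize}

\section{Transmission scheme}
\label{sec:scheme}

The scheme has stage lengths $k$ and $m$, with $n=k+m$, a first-stage budget $\cE<Pn$, and a small $\delta>0$. Its first stage must leave enough energy for the second and cause no interference in it. Both properties must hold on every sample path, because the target error probability may be super-exponentially small.

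\subsection{First stage}

Fix real causal polynomials $a$ and $b$ with $b_0=0$. Draw codewords $\xi(w)\in\RR^k$ with independent standard normal entries. The nominal whitened signal $s\in\RR^n$ is
\[
\Tp_k(a)\xi(W)+\Tp_k(b)U^k,\quad\text{followed by $m$ zeros}.
\]
Let $s^{(j)}$ be obtained from it by setting $\xi_i=0$ for $i>j$ and $U_i=0$ for $i\ge j$. Put $X^{(j)}=H_ns^{(j)}$. Call $j$ \emph{admissible} if the first $k$ coordinates of $X^{(j)}$ have energy at most $\cE$, and the last $m$ have energy at most $\delta^2n$.

The transmitter sends $X^{(j^*)}$, where $j^*\le k$ is the largest index such that $0,\dots,j^*$ are all admissible. This rule is causal, since $X^{(j)}$ is known before time $j$ and agrees with $X^{(j-1)}$ before coordinate $j$. At time $k$ the receiver makes a tentative decision, by maximum likelihood for the nominal signal.

\subsection{Second stage}

Let $v$ be a unit vector with $\|Av\|^2=\mu=\mu(k,m)$, and define $\rho$ by
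\[
\rho\sqrt\mu=\sqrt{Pn-\cE}-\delta\sqrt n .
\]
The transmitter adds $\rho Av$ to its last $m$ inputs if the tentative decision is right, and $-\rho Av$ otherwise. The total energy is at most $Pn$. Whatever happened in the first stage, the last $m$ whitened outputs are $\pm\rho v$ plus white noise. The receiver accepts if their inner product with $v$ is at least $(1-\delta)\rho$.

\subsection{Retransmission}
\label{sec:backup}

A rejection starts a backup code, which need not be efficient. Suppose that $K\le cn$. A maximal $\sqrt n$-separated subset of the ball of radius $e^c\sqrt n$ in $\RR^n$ has at least $M$ points $u_w$.

In round $j=1,2,\dots$ the transmitter sends $\sqrt j\,u_W$, and the receiver picks the nearest scaled point. The transmitter then sends $k$ zeros, followed by $\pm\rho_jAv$ with $\rho_j^2=2(L+j+1)$. The sign is positive if the choice was right. The receiver applies $H_{k+m}^{-1}$ to these $k+m$ outputs, and accepts if the last $m$ have positive inner product with $v$. Each round is padded with zeros to the least deterministic length that keeps its average power at most $P$.

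\subsection{Refined scheme for rational spectra}
\label{sec:refined}

Let $S$ be rational with $S_0>0$, and fix $0<R<C(P)$. Let $p=\Gamma(R)$, let $b$ be the optimal filter for $p$, and set
\begin{equation}\label{eq:par}
\nu=R\Gamma'(R)-p,\quad L=\frac{2n(P-p)}{S_0},\quad\varsigma=S_0\sqrt{L/2},\quad z=\Phi^{-1}\Big(\frac\nu{P+\nu}\Big),\quad q=\lceil\ln^2n\rceil .
\end{equation}
Appendix~\ref{app:second} shows that $\nu$ exists and is positive.

A \emph{block} of length $k$ and gain $\lambda$ has inputs $\xi+\lambda\Tp_k(b)Z$. Here $Z$ is the noise within the block, and $\xi$ is a codeword of energy at most $4/n$. The \emph{excess} of the block is $\zeta=\|\Tp_k(b)Z\|^2-kp$. With $k_0=\lceil n^{2/3}\rceil$, the first stage has three blocks.
\begin{enumerate}
\item A block of length $k_1=n+\lceil n^{2/5}\rceil-k_0$ and gain $1$ carries most of the message.
\item A block of length $q^2$ and gain $1$ reports the integer part of the first excess. The receiver decodes an integer $\hat\zeta$ with $|\hat\zeta|\le q\sqrt{k_1}+1$. Put $y=(\hat\zeta+z\varsigma)/(P+\nu)$.
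\item A block of length $k_2=\lceil k_0+y\rceil$ carries the rest of the message. Its gain $\lambda>0$ satisfies $k_2\lambda^2p=k_0p-\nu y$.
\end{enumerate}
The transmitter \emph{gives up} if a block is decoded wrongly or ends with $\zeta<-q\sqrt k$. It also gives up just before any symbol that would force $\zeta>q\sqrt k$. It then stays silent for the rest of the first stage.

The second stage has two pulses. Let $\bar g$ be $g=1/h$ truncated to degree $q$. Let $u$ have least norm among vectors of length $\lceil n^{1/3}\rceil$ with $\|\bar g*u\|=1$. Pulse $i$ is $\pm\rho_iu$ with $q$ zeros on each side, and the sign is negative if the transmitter has given up. The receiver filters by $\bar g$ and correlates with $\bar g*u$, obtaining $O_i$.

Take $2\rho_1^2=L-q\sqrt n$, and reject unless $0\le L-2\rho_1O_1\le2q\sqrt n$. Next take $2\rho_2^2=L-2\rho_1O_1+n^{1/3}$, and accept if $2\rho_1O_1+2\rho_2O_2\ge L+2$. The pulse energy $\cE_2=\|u\|^2(\rho_1^2+\rho_2^2)$ is known at both ends. On acceptance, the system idles for
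\begin{equation}\label{eq:idle}
\big\lceil(\cE_2-(P-p)n-z\varsigma)^+/P\big\rceil
\end{equation}
steps and stops. Otherwise it idles until time $2n$ and runs the backup code with $(k,m)=(0,1)$.

\section{Error analysis}
\label{sec:analysis}

The basic observation is that the state of a typical message is small at all times, however long the memory.

\begin{lemma}\label{lem:state}
As $n\to\infty$, $\ \EE\max_{k\le n}\sum_{k<t\le n}(\hat Z^{(k)}_t)^2=o(n)$ and $\|H_n-\Tp_n(h)\|_F^2=o(n)$.
\end{lemma}

The next two lemmas concern the scheme.

\begin{lemma}\label{lem:data}
Let $n\to\infty$ with $\liminf k/n>0$, $\cE/k\to p\in(0,\infty)$ and $\limsup K/k<C(p)$. For each fixed $\delta>0$, there are $a$, $b$ and codebooks for which the tentative decision is wrong with probability $o(1)$.
\end{lemma}

\begin{lemma}\label{lem:backup}
Let $K\le cn$, $k+m\le n$ and $L\mu(k,m)\le cn$. The backup code, started at any deterministic time, errs with probability at most $\epsilon/2$. Its length has second moment at most $c'n^2$, where $c'$ depends only on $c$, $P$ and $\sigma$.
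\end{lemma}

These three lemmas are proved in Appendix~\ref{app:direct}. For the converse, let $\Pi_t(w)=\PP(W=w|Y^t)$. A message cannot become plausible before it has paid in time and energy.

\begin{lemma}\label{lem:strong}
Fix $\eta>0$. For all large $n$, every encoder with $\|X^n\|^2\le Pn$, and every $k\le n$,
\[
\PP\big(\Pi_k(W)\ge n^{-10},\ \Psi(k,\|X^k\|^2)<K-\eta n\big)\le n^{-2}.
\]
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:strong}.
\end{IEEEproof}

To \emph{cut} a code at time $J$, silence each encoder for good just before its energy would exceed $PJ$. If no decision has been made by time $J$, stop without one. For a cut code, let $x_t(w)=e_t(w,Y^{t-1})$ and
\[
\tau=T\wedge\min\{t\ge0:\Pi_t(W)\ge J^{-10}\}.
\]
Using fresh randomness, draw the \emph{twin} $W'$ from the conditional law of $W$ given $(\tau,Y^\tau)$. Put
\[
\Delta=x(W)-x(W'),\qquad d=H^{-1}\Delta,\qquad D=\sum_{\tau<t\le T}d_t^2 .
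\]

\begin{lemma}\label{lem:twin}
Consider a code with error probability at most $e^{-L}$. Cutting it at $J$ leaves unchanged the law of the transmissions that end by time $J$. The cut code has the following properties.
\begin{itemize}
\item[(a)] $(W',\tau,Y^\tau)$ has the law of $(W,\tau,Y^\tau)$. Almost surely, $\sum_{t\le T}x_t(w)^2\le PT$ for every $w$.
\item[(b)] $\PP(W'=W)\le1/M+O(J^{-2})$.
\item[(c)] For $0<x<L$ there is a variable $\Theta_x>0$, independent of $(V,W,W',\tau,Y^\tau)$, such that
\[
\PP(\hat W=W\ne W',\ D<\Theta_x)\le e^{x-L}.
\]
It has the law of the time at which a standard Brownian motion with drift $1/2$ first reaches $x$. In particular, it has mean $2x$ and variance $8x$, and it is asymptotically normal.
\end{itemize}
The same holds for the channel in which $H$ is replaced by the Toeplitz matrix of $h$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:twin}.
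\end{IEEEproof}

Together these lemmas determine the optimal length. Define
\begin{equation}\label{eq:N}
N(K,L)=\min\Big\{k+m:\ k,m\ge1,\quad k\,\Gamma(K/k)+\frac L2\,\mu(k,m)\le P(k+m)\Big\}.
\end{equation}
The two terms on the left of the inequality are the energies spent on data and on confirmation.

\begin{theorem}\label{th:length}
Let $\av{|\ln S|}<\infty$, and impose~\eqref{eq:power}. Along every sequence with $M\to\infty$ and $\epsilon\to0$,
\[
\ell^*(M,\epsilon)=(1+o(1))\,N(K,L).
\]
Moreover, for each $\eta>0$, codes with these parameters satisfy $\PP(T\le(1-\eta)N(K,L))\to0$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:length}.
\end{IEEEproof}

No relation between $K$ and $L$ is assumed, so the theorem also covers super-exponential decay. Let $\epsilon^*(n,R)$ be the infimum of the error probability over codes with $M=\lceil e^{nR}\rceil$ and $\EE[T]\le n$. For $r>0$ and $0\le\alpha<1$, let
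\[
\omega_r(\alpha)=\inf_\psi\frac{\frac1{2\pi}\int_\RR|x|^{2r}|\hat\psi(x)|^2dx}{\int_\alpha^1|\psi(t)|^2dt},\qquad\hat\psi(x)=\int\psi(t)e^{ixt}dt,
\]
where $\psi\in L^2(\RR)$ vanishes outside $[0,1]$. Set $\omega_r(1)=\infty$.

\begin{theorem}\label{th:decay}
Let $\av{|\ln S|}<\infty$ and $0<R<C(P)$, and impose~\eqref{eq:power}.
\begin{itemize}
\item[(a)] The reliability function is
\[
E(R)=\lim_{n\to\infty}\frac{-\ln\epsilon^*(n,R)}n=\frac{2(P-\Gamma(R))}{S_0},
\]
which is infinite if $S_0=0$. In all cases $\ln\ln(1/\epsilon^*(n,R))=o(n)$.
\item[(b)] Suppose that $S$ is continuous and has finitely many zeros $\theta_j$. Suppose that, for some $r>0$, $S(\theta)/|\theta-\theta_j|^{2r}\to c_j\in(0,\infty]$ as $\theta\to\theta_j$, with $c_*=\min_jc_j<\infty$. Then
\[
\lim_{n\to\infty}\frac{-\ln\epsilon^*(n,R)}{n^{2r+1}}=E_r(R)=\max_{0<\alpha<1}\frac{2\big(P-\alpha\Gamma(R/\alpha)\big)}{c_*\,\omega_r(\alpha)}\in(0,\infty).
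\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:decay}.
\end{IEEEproof}

For rational spectra without zeros, the twin gives one more term.

\begin{theorem}\label{th:second}
Let $S$ be rational with $S_0>0$, let $0<R<C(P)$, and impose~\eqref{eq:power}. Then $\Gamma$ is differentiable at $R$, the number $\nu=R\Gamma'(R)-\Gamma(R)$ is positive, and
\[
\ell^*\big(\lceil e^{nR}\rceil,e^{-nE(R)}\big)=n+\frac{\sqrt{S_0(P-\Gamma(R))\,n}}{P}\;\varphi\Big(\Phi^{-1}\Big(\frac\nu{P+\nu}\Big)\Big)+o(\sqrt n).
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:second}.
\end{IEEEproof}

The square root has a simple source. The energy that confirmation will need is random, with standard deviation about $\varsigma$. A unit of energy saved during the data stage costs $1/(P+\nu)$ steps, and is wasted if it is not needed. A unit obtained later by idling costs $1/P$ steps. Choosing how much to save is the newsvendor problem of inventory theory~\cite{AHM}, and the converse shows that no code avoids its cost.

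\section{Examples}
\label{sec:examples}

Take $Z_t=U^\circ_t-aU^\circ_{t-1}$ with $0\le a\le1$. By~\cite{Ki06}, $\Gamma(R)=(e^{2R}-1)(1-ae^{-R})^2$. For $a<1$,
\[
E(R)=\frac{2\big[P-(e^{2R}-1)(1-ae^{-R})^2\big]}{(1-a)^2},
\]
and Theorem~\ref{th:second} is equally explicit. For white noise at low power, $E(R)$ reduces to the line $4(C-R)$ of~\cite{SB}.

At $a=1$ the spectrum has a zero with $r=1$ and $c_*=1$. The minimizer for $\omega_1(\alpha)$ is linear on $[0,\alpha]$ and equals $\sin\kappa(1-t)$ on $[\alpha,1]$. Matching derivatives gives $\omega_1(\alpha)=\kappa^2$, where $\kappa=\kappa(\alpha)$ solves $\kappa(1-\alpha)+\arctan(\alpha\kappa)=\pi$. Hence
\[
-\ln\epsilon^*(n,R)\sim n^3\max_{0<\alpha<1}\frac{2\big[P-\alpha(e^{2R/\alpha}-1)(1-e^{-R/\alpha})^2\big]}{\kappa(\alpha)^2}.
\]
Confirmation now occupies a positive fraction of the time, whereas a vanishing fraction suffices for $a<1$. More generally, the spectra $|1-e^{i\theta}|^{2r}$, $r>0$, realize every power of $n$ above one.

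\section{Conclusions}
\label{sec:conclusions}

Under the hard constraint~\eqref{eq:power}, two stages are first-order optimal for every Gaussian noise spectrum with an integrable logarithm, however fast the error probability vanishes. Memory enters through the feedback capacity and one eigenvalue. The second-order term remains open for spectra that have zeros or are not rational. We have not treated amplitude constraints or fixed-length codes.

\appendices

\section{Proof of Lemmas~\ref{lem:state}--\ref{lem:backup}}
\label{app:direct}

\emph{Lemma~\ref{lem:state}.} Let $j=\lceil\sqrt n\rceil$. The terms with $t-k\le j$ contribute at most $j$ times the largest square among $n^2$ centered Gaussians of variance at most $\sigma^2$. This has mean $O(j\ln n)$. For the other terms, $k\mapsto\hat Z^{(k)}_t$ is a martingale and $\EE(\hat Z_t^{(t-j)})^2\le\sum_{i\ge j}h_i^2$. By Doob's inequality, their contribution has mean at most $4n\sum_{i\ge j}h_i^2=o(n)$.

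Prediction from a finite past converges to prediction from the infinite past, so $\EE(U_t-U_t^\circ)^2\to0$. Thus $H_{t,t-i}=\EE[Z_tU_{t-i}]\to h_i$ for each $i$. The rows of $H$ have the same norm as $h$, so this convergence holds in $\ell^2$. Summing over rows gives the second claim.

\emph{Lemma~\ref{lem:data}.} In~\eqref{eq:kim}, choose a pair $(f,b)$ with power below $p$ and rate above $\limsup K/k$. Both strict inequalities survive if we replace $f$ by $\min(f,j)+1/j$ for large $j$, and then by a Fej\'er mean of high order. By the Fej\'er--Riesz theorem, the result is $|a|^2$ for a real polynomial $a$ without zeros in the closed unit disk.

The nominal whitened output is $\Tp_k(a)\xi+\Tp_k(1+b)U^k$. Its covariance has spectrum in a fixed compact subinterval of $(0,\infty)$, and $\det\Tp_k(1+b)=1$. By (F1), interlacing and (F2), the mutual information is at least $\frac k2\av{\ln(|a|^2+|1+b|^2)}-O(1)$. The information density has variance at most $k$. By (F3), the nominal error probability tends to zero.

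It remains to show that $j^*=k$ with probability tending to one. Averaged over codebooks, $X^{(j)}$ is a vector martingale, and the covariance of $s$ has bounded norm. The last $m$ coordinates of $X^{(k)}$ therefore have mean energy $O(\|B\|_F^2)$, which is $o(n)$ by Lemma~\ref{lem:state}. Doob's inequality disposes of the second admissibility condition.

Let $\cE^{(j)}$ be the energy of the first $k$ coordinates of $X^{(j)}$. By Lemma~\ref{lem:state}, replacing $H_k$ by $\Tp_k(h)$ changes these coordinates of $X^{(k)}$ by $o(k)$ in mean square. The result is $\Tp_k(ha)\xi+\Tp_k(hb)U^k$. This is within $o(k)$ in mean square of a stationary ergodic process of variance $p'=\av{S(|a|^2+|b|^2)}<p$. Hence $\cE^{(k)}/k\to p'$ in $L^1$. Doob's inequality for the submartingale $(\cE^{(j)}-kp')^+$ gives $\PP(\max_j\cE^{(j)}>\cE)\to0$. Some codebook does as well as the average.

\emph{Lemma~\ref{lem:backup}.} The rounds occupy deterministic intervals. By stationarity, the noise in the test of round $j$ is standard normal. It exceeds $\rho_j$ in modulus with probability at most $e^{-L-j-1}$, and these bounds sum to less than $\epsilon/2$.

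The nearest point is wrong only if the corresponding $n$ noise samples have energy at least $jn/4$. Markov's inequality for the sixth power of this energy gives probability $O(j^{-6})$. So the number $J$ of rounds has a bounded fourth moment. Round $j$ has energy and length $O(jn)$, so the total length is $O(J^2n)$.

\section{Proof of Lemma~\ref{lem:strong}}
\label{app:strong}

For $k=0$ the event is empty when $n$ is large. Let $k\ge1$, and suppose that the event has probability above $n^{-2}$. Let $\tilde\PP$ be the law conditioned on it, and let $\cE=\tilde\EE\|X^k\|^2$. Then $\Psi(k,\cE)\le K-\eta n$.

Let $\dP$ be the density of $\tilde Y=\tilde Y^k$, and let $\dQ$ be the density of $\mathcal N(0,Q)$ for some $Q\succ0$. Jensen's inequality gives $\tilde\EE\ln(\dQ/\dP)\le2\ln n$. Since $M\Pi_k(W)=\dP(\tilde Y|W)/\dP(\tilde Y)$,
\begin{equation}\label{eq:test}
K-12\ln n\le\tilde\EE\ln\frac{\dP(\tilde Y|W)}{\dQ(\tilde Y)}=\tfrac12\ln\det Q+\tfrac12\tilde\EE[\tilde Y^\top Q^{-1}\tilde Y]-\tfrac12\tilde\EE\|U^k\|^2 .
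\end{equation}

Let $F_t$ be the distribution function of $U_t$ given $(W,U^{t-1})$ under $\tilde\PP$. It is continuous. Thus $G_t=\Phi^{-1}(F_t(U_t))$ is standard normal and independent of $(W,U^{t-1})$ under $\tilde\PP$. Talagrand's inequality~\cite{Ta} bounds the mean square distance in such a monotone coupling by twice the relative entropy to $\mathcal N(0,1)$. By the chain rule,
\[
\tilde\EE\|U^k-G\|^2\le2D(\tilde\PP\|\PP)\le4\ln n .
\]
Fix $\delta>0$ and choose $Q=\tilde\EE[(s+G)(s+G)^\top]+\delta I$. The triangle inequality gives
\[
\tilde\EE[\tilde Y^\top Q^{-1}\tilde Y]\le\big(\sqrt k+\sqrt{4\delta^{-1}\ln n}\big)^2,\qquad\tilde\EE\|U^k\|^2\ge k-4\sqrt{k\ln n}.
\]
So~\eqref{eq:test} yields $K\le\frac12\ln\det Q+o(n)$.

Since $s_t$ is a function of $(W,U^{t-1})$, the matrix $F=\tilde\EE[sG^\top]$ is strictly lower triangular. Let $\Xi=\tilde\EE[(s-FG)(s-FG)^\top]+\delta I$. Then $Q=\Xi+(I+F)(I+F)^\top$, and the pair $(\Xi,F)$ has energy $\cE+\delta k\sigma^2$ in~\eqref{eq:CP}. By~\eqref{eq:unif} and the subadditivity of $C$,
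\[
K\le\Psi(k,\cE)+nC(\delta\sigma^2)+o(n).
\]
This is a contradiction if $C(\delta\sigma^2)<\eta$ and $n$ is large.

\section{Proof of Lemma~\ref{lem:twin}}
\label{app:twin}

Given any message, $Y^t$ has an everywhere positive density. So~\eqref{eq:power} holds for all messages at once, on almost every output path that stops. On paths that stop by time $J$, cutting therefore changes no input and no density. This proves the first assertion and the energy bound in (a). The equality of laws in (a) holds by construction.

Let $\mathcal C_t$ be the set of messages for which $\tau$ would equal $t$. It is a function of $Y^t$. On $\{\tau=t\}$ the twin is drawn from $\Pi_t(\cdot|\mathcal C_t)$. The case $t=0$ contributes at most $1/M$ to (b).

Consider the following events, for $1\le t\le J$:
\[
\{|Y_t|>J\},\qquad\{|Y_t|\le J,\ \dP(Y_t|Y^{t-1})<J^{-4}\},\qquad\{W\in\mathcal C_t,\ \Pi_t(\mathcal C_t)<J^{-3}\}.
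\]
Each has probability $O(J^{-3})$, the first because $|X_t|\le\sqrt{PJ}$. Suppose that none occurs and that $\tau=t\ge1$. Then $\Pi_{t-1}(W)<J^{-10}$ and $\dP(Y_t|W,Y^{t-1})\le1/h_0$. Bayes' rule gives $\Pi_t(W|\mathcal C_t)\le J^{-3}/h_0$. This proves (b).

The joint density of $(W,W',\tau,Y^T)$ at $(w,w',t,y)$ is
\[
\dP(y^t)\,\frac{\Pi_t(w)\Pi_t(w')}{\Pi_t(\mathcal C_t)}\,1\{w,w'\in\mathcal C_t\}\ \dP(y_{t+1}^T|w,y^t).
\]
Only the last factor changes when $w$ and $w'$ are exchanged. The innovations computed under $W'$ are $U+d$. So the exchange multiplies the density by $e^{-\Lambda}$, where $\Lambda=\sum_{\tau<t\le T}d_tU_t+D/2$. Hence
\begin{equation}\label{eq:swap}
\EE\big[e^{-\Lambda}1\{\hat W=W\ne W'\}\big]=\PP(\hat W=W'\ne W)\le e^{-L}.
\end{equation}

After $\tau$, the coefficients $d_t$ are predictable and the $U_t$ are fresh standard normals. Interpolate each $U_t$ by a Brownian path and apply the Dambis--Dubins--Schwarz theorem. On an enlarged space this gives $\Lambda=\beta(D)+D/2$, where $\beta$ is a Brownian motion independent of $(V,W,W',\tau,Y^\tau)$. Let $\Theta_x=\inf\{u:\beta(u)+u/2\ge x\}$. Then $D<\Theta_x$ implies $\Lambda<x$, and (c) follows from~\eqref{eq:swap}.

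We used only that $H$ is lower triangular, with diagonal entries at least $h_0$ and rows of norm at most $\sigma$. The Toeplitz matrix of $h$ also has these properties.

\section{Proof of Theorem~\ref{th:length}}
\label{app:length}

Write $N=N(K,L)$, and note that $N\ge K/C(P)\to\infty$.

\emph{Achievability.} Fix $\eta\in(0,1)$, let $(k',m')$ attain~\eqref{eq:N}, and put $j=\lceil\eta N\rceil$. Use the scheme with
\[
k=k'+j,\qquad m=m'+j,\qquad\cE=k'\Gamma(K/k')+Pj .
\]
With $\mu=\mu(k,m)$, we have
\[
\Psi(k,\cE)\ge K+jC(P),\qquad Pn-\cE\ge L\mu/2+Pj,\qquad L\mu/2\le PN .
\]
The ratio $\cE/k$ stays in a compact subinterval of $(0,\infty)$. Passing to subsequences, we may assume that it converges, so Lemma~\ref{lem:data} applies.

If $\delta$ is small in terms of $\eta$ and $P$, then $\rho>0$ and $\mu\rho^2\ge L\mu/2+Pj/2$. Thus $\rho^2\ge(1+\eta/2)L/2\to\infty$. For small $\delta$, a wrong decision is accepted with probability at most $\frac12e^{-(2-\delta)^2\rho^2/2}\le\epsilon/2$. A right one is rejected with probability $\Phi(-\delta\rho)\to0$. By Lemma~\ref{lem:backup} and the Cauchy--Schwarz inequality, the backup code adds $o(n)$ to the mean length. It adds at most $\epsilon/2$ to the error probability. Hence $\ell^*\le(1+2\eta+o(1))N$.

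\emph{Converse.} It suffices to show that $\limsup N/n\le1$ whenever $n\to\infty$ and $\liminf\PP(T\le n)>0$. Cut the codes at $J=n$ and fix $\eta\in(0,1/2)$.

Apply Lemma~\ref{lem:twin}(b) and (c) with $x=L-\sqrt L$. With probability bounded away from zero, $D\ge2(1-\eta)L$. On this event $\tau<T$, so both $W$ and $W'$ have posterior at least $n^{-10}$ at time $\tau$. Lemmas~\ref{lem:state} and~\ref{lem:strong} apply to $W$, and by Lemma~\ref{lem:twin}(a) their conclusions at time $\tau$ transfer to $W'$. So for large $n$ there is an outcome with $D\ge2(1-\eta)L$ on which both of the following hold.
\begin{itemize}
\item The smaller, $\cE$, of the two energies spent by time $k=\tau$ satisfies $\Psi(k,\cE)\ge K-\eta n$.
\item The states of both messages at time $k$, restricted to the times up to $n$, have norm at most $\eta\sqrt n$.
\end{itemize}

Partition $H_T$ at $k$. Then $\Delta_{k+1}^T=Bd^k+Ad_{k+1}^T$, and $Bd^k$ is the difference of the two states. Each message has at most $Pn-\cE$ energy left. Therefore
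\[
\sqrt{\mu(k,n-k)\,D}\le\|Ad_{k+1}^T\|\le2\sqrt{Pn-\cE}+2\eta\sqrt n .
\]
It follows that $\frac L2\mu(k,n-k)\le Pn-\cE+c\eta n$, with $c$ depending only on $P$.

Now increase $k$ by $j=\lceil\eta n/C(P)\rceil$, increase $\cE$ by $Pj$, and lengthen the second stage by $\lceil c\eta n/P\rceil$. Since $\Psi$ is superadditive and $\mu$ is monotone, the new lengths are feasible in~\eqref{eq:N}. Thus $N\le(1+O(\eta))n$, and $\eta$ is arbitrary.

\section{Proof of Theorem~\ref{th:decay}}
\label{app:decay}

Let
\[
L_n(K)=\max_{1\le k<n}\frac{2\big(Pn-k\Gamma(K/k)\big)}{\mu(k,n-k)} .
\]
For $L>0$, we have $N(K,L)\le n$ exactly when $L\le L_n(K)$. For small $\eta>0$ and large $n$, Theorem~\ref{th:length} therefore gives
\begin{equation}\label{eq:sandwich}
L_{\lfloor(1-\eta)n\rfloor}(K)\le-\ln\epsilon^*(n,R)\le L_{\lceil(1+\eta)n\rceil}(K)+1,\qquad K=\ln\lceil e^{nR}\rceil .
\end{equation}
The claimed limits are continuous in $R$, so it is enough to evaluate $L_n(K)$ when $K/n$ converges.

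\emph{Part (a).} The upper bound follows from $\mu\ge S_0$ and $k\Gamma(K/k)\ge n\Gamma(K/n)$. The choice $k=n-\lceil\sqrt n\rceil$ gives the lower bound.

For the last claim, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Sigma_n$. By Szeg\H{o}'s limit theorem and (F2), for each $\delta>0$,
\[
\frac1n\ln\frac\delta{\lambda_1}\le\frac1n\sum_i\ln\frac{\max(\lambda_i,\delta)}{\lambda_i}\le\av{\ln\frac{\max(S,\delta)}S}+o(1).
\]
The average on the right tends to zero with $\delta$. So $L_n(K)\le2Pn/\lambda_1=e^{o(n)}$.

\emph{Part (b).} We show that
\begin{equation}\label{eq:scale}
n^{2r}\mu(k,n-k)\to c_*\,\omega_r(\alpha)>0\qquad\text{whenever }k/n\to\alpha\in[0,1].
\end{equation}
The reciprocals then converge uniformly to a continuous function of $\alpha$ that vanishes at $1$. Since $\alpha\Gamma(R/\alpha)\to\infty$ as $\alpha\to0$, part (b) follows. For $\alpha=0$, limits of this kind are classical~\cite{KMS,Pa}.

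We may use complex vectors in~\eqref{eq:mu}. Its numerator is $\av{S|\hat v|^2}$, where $\hat v(\theta)=\sum_tv_te^{it\theta}$.

For the upper bound, let $c_j=c_*$ and $v_t=n^{-1/2}e^{-i\theta_jt}\psi(t/n)$, with $\psi\in C_c^\infty(0,1)$. Poisson summation gives $\hat v(\theta_j+x/n)=\sqrt n\sum_l\hat\psi(x+2\pi nl)$. By dominated convergence,
\[
n^{2r}\av{S|\hat v|^2}\to\frac{c_*}{2\pi}\int|x|^{2r}|\hat\psi|^2 .
\]
The denominator tends to $\int_\alpha^1|\psi|^2$. Such $\psi$ approach the infimum $\omega_r(\alpha)$, by shrinking the support and mollifying.

For the lower bound, take a subsequence along which $n^{2r}\mu$ has a finite limit, and take minimizers with $\|v\|=1$. Then $\av{S|\hat v|^2}=O(n^{-2r})$. For each $j$, consider the step function with value $\sqrt n\,v_te^{i\theta_jt}$ on $((t-1)/n,t/n]$. Along a further subsequence it converges weakly in $L^2[0,1]$ to some $\psi_j$. Consequently $n^{-1/2}\hat v(\theta_j+x/n)\to\hat\psi_j(x)$, pointwise and boundedly.

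The function $S$ is at least a constant times the $2r$-th power of the distance to its zeros. So the mass of $|\hat v|^2$ at distance more than $y/n$ from the zeros is $O(y^{-2r})$. Hence $\sum_j\|\psi_j\|^2=1$.

Apply Parseval's identity and Fatou's lemma to the vector $(v_t)_{t\le k}$, whose weak limits are $\psi_j1_{[0,\alpha]}$. This gives $\liminf\sum_{t\le k}|v_t|^2\ge\sum_j\int_0^\alpha|\psi_j|^2$. Using Fatou's lemma once more, we obtain
\[
\limsup\sum_{t>k}|v_t|^2\le\sum_j\int_\alpha^1|\psi_j|^2,\qquad\liminf n^{2r}\av{S|\hat v|^2}\ge\frac{c_*}{2\pi}\sum_j\int|x|^{2r}|\hat\psi_j|^2>0 .
\]
So the limit is positive and at least $c_*\omega_r(\alpha)$. In particular, it cannot be finite when $\alpha=1$. This proves~\eqref{eq:scale}.

\section{Proof of Theorem~\ref{th:second}}
\label{app:second}

We use the notation of Section~\ref{sec:refined}, and $\tilde O$ hides powers of $\ln n$. The coefficients of $h$ and $g$ decay geometrically, so their tails beyond $q$ are smaller than every power of $1/n$.

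\subsection{The optimal filter}

Let $1/\gamma>0$ be a supergradient of $C$ at $p$, and put $\nu=\gamma R-p$. The pair $(0,b)$ has power $p$, and it maximizes
\[
\av{\ln(f+|1+b|^2)-\tfrac2\gamma S(f+|b|^2)}.
\]
Put $Q=|1+b|^2$. Varying $f$ shows that $Q\ge\gamma/(2S)>0$. Varying the coefficients of $b$ gives a second condition. Together they read, as in~\cite{Ki10},
\begin{equation}\label{eq:kkt}
m_1:=\frac{2S}\gamma-\frac1Q\ge0,\qquad m_2:=\frac1Q-m_1b\ \text{ has no Fourier coefficient of positive index}.
\end{equation}

The function $R(\lambda)=\frac12\av{\ln|1+\lambda b|^2}$ is smooth near $1$. It satisfies $\gamma R(\lambda)\le\gamma C(\lambda^2p)\le\lambda^2p+\nu$, with equality at $\lambda=1$. So $C$ is differentiable at $p$, $\gamma=\Gamma'(R)$, and
\begin{equation}\label{eq:tangent}
\gamma R(\lambda)=\lambda^2p+\nu-O((\lambda-1)^2).
\end{equation}
Jensen's inequality in~\eqref{eq:kim} gives $C(p)\le\frac12\ln(1+p/S_0)<p/(2S_0)$. Taking $b=0$ and a small $f$ concentrated near the minimum of $S$ gives $C'(0+)\ge1/(2S_0)$. So $C$ is not linear on $[0,p]$, and $\nu>0$.

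\subsection{Converse}

Reveal $(Z_t)_{t\le0}$ to both ends, treat it as common randomness, and subtract its prediction of the future noise. This replaces $H$ by the Toeplitz matrix of $h$. We may assume that $\EE[T]\le2n$. Cut the code at $J=n^3$, which does not increase $\EE[T]$. Lemma~\ref{lem:twin} with $x=L-2\ln n$ gives
\begin{equation}\label{eq:DTheta}
\PP(D<\Theta_x)=O(n^{-2}),\qquad\text{and hence}\qquad\PP(\tau=T)=O(n^{-2}).
\end{equation}

\emph{Step 1: the cost before $\tau$.} We show that
\begin{equation}\label{eq:before}
\EE\big[\|X^\tau\|^2+\nu\tau\big]\ge\gamma K-\tilde O(1).
\end{equation}
Let $\chi$ be the outer function with $|\chi|^2=1/Q$ and $\chi_0=e^{-R}$. Let $\dQ$ be the law under which $\chi*\tilde Y$ is standard white noise. Define
\[
\imath_t=\ln\frac{\dP(\tilde Y^t|W)}{\dQ(\tilde Y^t)}=tR+\frac12\sum_{j\le t}\big((\chi*\tilde Y)_j^2-U_j^2\big).
\]
The martingale $\dQ(\tilde Y^t)/\dP(\tilde Y^t)$ ever exceeds $n^2$ with probability at most $n^{-2}$. By~\eqref{eq:DTheta}, we therefore have $\imath_\tau\ge K-32\ln n$ with probability $1-O(n^{-2})$. Also $\EE e^{-\imath_\tau}=1$, so the negative part of $\imath_\tau$ has mean at most one. Thus $\EE\imath_\tau\ge K-O(\ln n)$.

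For an upper bound, replace the inputs after $\tau$ by zeros and let $\tau'=\tau+q$. Then $\EE\imath_\tau\le\EE\imath_{\tau'}$, because $\imath_t$ is a submartingale. Let $\hat s$ and $\hat U$ be the Fourier series of $s$ and $U$ truncated at $\tau'$. By Parseval's identity,
\[
\imath_{\tau'}\le\tau'R+\tfrac12\av{|\hat s+\hat U|^2/Q-|\hat U|^2}.
\]
Completing the square with~\eqref{eq:kkt} gives
\[
\frac{|\hat s+\hat U|^2}Q-|\hat U|^2=\frac{2S}\gamma|\hat s|^2-m_1|\hat s-b\hat U|^2+2\operatorname{Re}\big(\bar{\hat s}\,m_2\hat U\big)+m_3|\hat U|^2,
\]
where $m_3=m_1|b|^2+1/Q-1$. We integrate the four terms and take expectations.
\begin{itemize}
\item The first satisfies $\av{S|\hat s|^2}\le\|X^\tau\|^2+1$, since the discarded tail of $g*X^\tau$ is negligible.
\item The second is nonpositive.
\item The third integrates to a combination of products $s_tU_j$ with $t\le j\le\tau'$. These have mean zero.
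\item The fourth has mean $\av{m_3}\EE\tau'$, by optional stopping.
\end{itemize}
From $\av{\bar bm_2}=0$ we get $\av{\bar b/Q}=\av{m_1|b|^2}$. Expanding $1=\av{|1+b|^2/Q}$ then gives $\av{m_3}=-\av{(m_1+1/Q)|b|^2}=-2p/\gamma$. So $\gamma\EE\imath_{\tau'}\le\nu\EE\tau'+\EE\|X^\tau\|^2+1$, which proves~\eqref{eq:before}.

\emph{Step 2: the cost after $\tau$.} Return to the cut code, for which $d=g*\Delta$ and $\|\Delta\|^2\le4PJ$. The part of $\Delta$ up to time $\tau-q$ has a negligible effect on $d$ after $\tau$. Since $|g|^2\le1/S_0$,
\[
S_0D\le\sum_{\tau-q<t\le T}\Delta_t^2+4 .
\]
For $t>\tau$, use $\Delta_t^2\le2x_t(W)^2+2x_t(W')^2$ and Lemma~\ref{lem:twin}(a). This gives
\begin{equation}\label{eq:bank}
P(T-\tau)\ge\tfrac14S_0D-\mathcal B,
\end{equation}
where
\[
\mathcal B=P\tau-\tfrac12\|x^\tau(W)\|^2-\tfrac12\|x^\tau(W')\|^2+\tfrac14\sum_{\tau-q<t\le\tau}\Delta_t^2+1 .
\]
Up to time $\tau$, $\Delta$ is the difference of the noise sequences $Y-x(W')$ and $Y-x(W)$. These have the same law, and $\EE\max_{t\le J}Z_t^2=O(\ln n)$. Hence $\EE\mathcal B\le P\EE\tau-\EE\|X^\tau\|^2+\tilde O(1)$.

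Let $\mathcal H=\{\Theta_x>\theta\}$, with $\theta$ chosen so that $\PP(\mathcal H)=P/(P+\nu)$. This event is independent of $\mathcal B$. Use~\eqref{eq:bank} on $\mathcal H$, and $T\ge\tau$ on its complement. Then
\[
\EE[T]\ge\frac{\EE[\|X^\tau\|^2+\nu\tau]}{P+\nu}+\frac{S_0}{4P}\,\EE[D1_{\mathcal H}]-\tilde O(1).
\]
By~\eqref{eq:DTheta} and the Cauchy--Schwarz inequality, $\EE[D1_{\mathcal H}]\ge\EE[\Theta_x1_{\mathcal H}]-O(1)$. The standardized $\Theta_x$ is asymptotically normal and uniformly integrable, so
\[
\EE[\Theta_x1_{\mathcal H}]=\frac{2LP}{P+\nu}+\sqrt{8L}\,\varphi(z)+o(\sqrt n).
\]
Finally, $\gamma K+S_0L/2\ge n(P+\nu)$. With~\eqref{eq:before}, we obtain $\EE[T]\ge n+\varsigma\varphi(z)/P-o(\sqrt n)$.

\subsection{Achievability}

\emph{Blocks.} Let $q^2\le k\le2n$, and let $\lambda$ lie in a small fixed neighborhood of $1$. Draw codewords from $\mathcal N(0,n^{-2}I)$. The output of a block is the codeword plus noise of covariance $\Omega=\Tp_k(1+\lambda b)\Sigma_k\Tp_k(1+\lambda b)^\top$.

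By (F1), $\Omega$ differs by bounded rank from $\Tp_k(|1+\lambda b|^2S)$, whose spectrum lies in a fixed compact subinterval of $(0,\infty)$. Comparing $\Sigma_k$ with $\Tp_k(h)\Tp_k(h)^\top$ in the same way gives $\ln\det\Omega=\ln\det\Sigma_k=k\av{\ln S}+O(1)$. Interlacing and (F2) now show that
\[
\EE\imath=\tfrac12\ln\frac{\det(n^{-2}I+\Omega)}{\det\Omega}\ge kR(\lambda)-O(\ln n).
\]
All but $O(1)$ eigenvalues of $\Omega$ are bounded below, so $\sum_ir_i^2=O(1)$ in (F3). Thus $\imath-\EE\imath$ has exponential tails, uniformly in $k$ and $\lambda$. After expurgation there are at least $e^{kR(\lambda)-q}$ codewords of energy at most $4/n$, with maximal error probability at most $n^{-10}$.

The covariance of $\Tp_k(b)Z$ has bounded norm and trace $kp+O(1)$. So $\EE\zeta=O(1)$, and the tail bound for Gaussian quadratic forms gives $\PP(|\zeta|>q\sqrt k)\le n^{-10}$.

\emph{First stage.} We have $y=\tilde O(\sqrt n)$, so the last block has $\lambda-1=\tilde O(n^{-1/6})$. By~\eqref{eq:tangent}, $k_2R(\lambda)\ge k_0R-\tilde O(n^{1/3})$ for every $\hat\zeta$. The first and third blocks thus carry $(n+n^{2/5})R-\tilde O(n^{1/3})\ge K$ nats, in two parts of fixed sizes.

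The three blocks start at deterministic times.  A union bound over the $O(n)$ possible reports shows that the transmitter gives up with probability $O(n^{-9})$. Hence $\EE\hat\zeta=O(1)$, and the duration $T_1$ of the stage satisfies
\[
\EE[T_1]=n+\frac{z\varsigma}{P+\nu}+O(n^{2/5}).
\]

On every sample path, the energy $\cE_1$ of the stage satisfies
\[
\cE_1\le(k_1+k_0)p+\hat\zeta-\nu y+\tilde O(n^{1/3}).
\]
If the transmitter has not given up before the third block, this holds because the report is right and $q\sqrt{k_2}=\tilde O(n^{1/3})$. Otherwise the third block is silent, and the saving $k_0p$ outweighs all terms of order $\tilde O(\sqrt n)$. Since $T_1\ge k_1+k_0+y$, for large $n$ we always have
\begin{equation}\label{eq:saved}
PT_1-\cE_1\ge(P-p)n+z\varsigma .
\end{equation}
By~\eqref{eq:saved} and~\eqref{eq:idle}, the constraint~\eqref{eq:power} holds on acceptance. On rejection, the energy spent by time $2n$ is at most $Pn+o(n)$, so it holds then too.

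\emph{Second stage.} Let $S(\theta_0)=S_0$. Then $1/S_0-1/S\le c|e^{i\theta}-e^{i\theta_0}|^2$ for some $c$. Test with a half period of a sine, modulated to frequency $\theta_0$, and keep the better of its real and imaginary parts. This shows that $\|u\|^2\le S_0+O(n^{-2/3})$.

We have $O_i=\pm\rho_i+G_i+\varepsilon_i$, where $G_i$ is the correlation of $U^\circ$ with $\bar g*u$. Each pulse starts at a stopping time, so $G_i$ is standard normal and independent of the past. The term $\varepsilon_i$ comes from truncating $g$. For each fixed starting time it is Gaussian, with variance below every power of $1/n$. So $|\varepsilon_i|\le n^{-2}$ for both pulses, except with probability $e^{-n^2}$.

Under the negative sign, $\exp\sum_i2\rho_i(G_i-\rho_i)$ has mean one. A wrong acceptance therefore has probability at most $e^{-L-1}+e^{-n^2}\le\epsilon/2$. Under the positive sign, $\rho_1=O(\sqrt n)$ and $\rho_2=\tilde O(n^{1/4})$, so rejection has probability $O(n^{-9})$. By Lemma~\ref{lem:backup}, rejections add $o(1)$ to the mean length and at most $\epsilon/2$ to the error probability.

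On acceptance under the positive sign, outside the exceptional event above,
\[
\cE_2\le(P-p)n-\varsigma G_1+\tilde O(n^{1/3}).
\]
The pulses last $O(n^{1/3})$ steps, and $\EE(-G_1-z)^+=\varphi(z)-zP/(P+\nu)$. Adding the mean of~\eqref{eq:idle} gives
\[
\EE[T]\le n+\frac{z\varsigma}{P+\nu}+\frac\varsigma P\Big(\varphi(z)-\frac{zP}{P+\nu}\Big)+O(n^{2/5})=n+\frac\varsigma P\,\varphi(z)+O(n^{2/5}).
\]
Since $\varsigma^2=S_0(P-p)n$, this completes the proof.

\end{document}
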